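# A Short Proof of Gain Approximation for Selective Mixup

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers trained on imbalanced data are often judged by non-decomposable metrics, such as the G-mean of the class recalls. SelMix (Ramasubramanian et al., 2024) fine-tunes a network for such a metric by estimating the gain of each mixup from class centroids. The known proof that this estimate is accurate expands the softmax to second order three times and compares its Jacobians at different points. We give a proof that does neither. Its core is that logit increments may be replaced by logarithms of probability ratios, after which one algebraic identity bounds the error. Under the original assumptions, we recover the full theorem with explicit constants. The unspecified polynomial in the number of classes $K$ becomes $12K$, and the variance term carries no factor of $K$.

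## 1 Introduction

Accuracy can hide poor performance on rare classes, which has led to wide use of other functions of the confusion matrix. SelMix optimizes such a function by choosing which pairs of classes to mix. Each pair gives a direction for the last layer of the network, and the derivative of the metric in that direction is called its **gain**.

The method rests on one theorem of Ramasubramanian et al. (2024): their Theorem 4.1, stated formally as Theorem C.3. It says that the gain can be estimated as if the logits of the confusion matrix moved like the logits of the class centroids. The assumptions, however, concern probabilities. Nearby probability vectors can have very different logits, so the proof must pass from one to the other without a lower bound on the probabilities.

We make this passage by taking logarithms. This introduces a division by a probability, but *the derivative of the metric contains that same probability as a factor*, and the two cancel. Our contributions are as follows:

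- We prove the gain approximation theorem at full strength, using no second derivative of the softmax and no comparison of Jacobians (App. A.2).
- We obtain explicit constants. For small steps, the only quadratic error comes from the curvature of the unconstrained confusion matrix (Theorem A.2).
- For completeness, we give short proofs of the two other theorems in the main text of that paper, on convergence and on the sampling distribution (Sec. 4.1).

## 2 Related Works

**Gain Approximation.** The closest work is Ramasubramanian et al. (2024), whose method is also presented by Rangwani (2025). We know of no other proof of their theorem. We retain two of their ideas: linearizing the unconstrained confusion matrix, and comparing it with the softmax at the centroid. We use none of their lemmas. App. B compares the proofs step by step.

**Softmax in Logarithmic Coordinates.** The properties of log-sum-exp that we need are standard (Gao & Pavel, 2017). Wei et al. (2023) use them to bound the softmax. Somasundaram et al. (2026) use probability ratios to control the effect of a logit update, whereas our estimate goes from probabilities back to logits. Comparing an expected softmax with the softmax of the mean by averaging logarithms, as in our Lemma A.3, is familiar from the analysis of dropout (Baldi & Sadowski, 2014).

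**Convergence and Online Learning.** The original convergence proof follows Wright (2015). Ours borrows the step-size schedule of the Frank–Wolfe analysis (Jaggi, 2011). The sampling guarantee is a "be the leader" bound (Kalai & Vempala, 2005), which we derive from the potential of Hedge (Freund & Schapire, 1997). We claim no new technique for these two results.

## 3 Problem Setup

**Notation:** Matrices carry the Frobenius inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_F$. We write $M_k$ for the $k$-th row of $M$, viewed as a vector, and $\nabla_V$ for the derivative in direction $V$. Let $L(u)=\log\sum_l e^{u_l}$ and let $\sigma=\nabla L$ be the softmax. Then $L$ is convex, and

$$
\log\sigma_l(u)=u_l-L(u),\qquad \nabla^2L=\operatorname{diag}(\sigma)-\sigma\sigma^\top\preceq I. \tag{1}
$$

Consider $K$ classes with priors $\pi_k$ summing to one. The network has logits $W^\top g(x)$, where the feature extractor $g$ is fixed and $W\in\mathbb R^{d\times K}$. Let $x_k$ be a random sample of class $k$, and let $z_k=\mathbb E[g(x_k)]$ be the class centroid.

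The confusion matrix $C$ is parametrized by an unconstrained matrix $\tilde C=\tilde C(W)\in\mathbb R^{K\times K}$ through

$$C_k=\pi_k\,\sigma(\tilde C_k).$$

As in the original theorem, $\tilde C$ is smooth near the current weight $W^{(0)}$, and the metric $\psi(C)$ is differentiable at the current confusion matrix. At this point we put

$$
A=\frac{\partial\psi}{\partial C},\qquad B=\frac{\partial\psi}{\partial\tilde C},\qquad a=\max_{k,l}|A_{kl}|\le\|A\|_F .
$$

For a direction $V\in\mathbb R^{d\times K}$, the gain and its centroid estimate are

$$
G(V)=\nabla_V\psi=\langle B,\nabla_V\tilde C(W^{(0)})\rangle,\qquad
\widehat G(V)=\sum_k B_k\cdot V^\top z_k .
$$

SelMix uses $G_{ij}=G(V_{ij})$, where $V_{ij}$ is the negative gradient of the loss for mixing classes $i$ and $j$. Our argument applies to any direction $V$.

## 4 Gain Approximation through Probability Ratios

We **a)** record two properties of $B$, **b)** give the identity on which the proof turns, and **c)** state the theorem.

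**Derivative of the Metric.** Fix a class $k$ and let $p=\sigma(\tilde C_k(W^{(0)}))$. The chain rule and Eq. (1) give $B_{kl}=\pi_kp_l\big(A_{kl}-\sum_m p_mA_{km}\big)$. Hence

$$
\sum_l B_{kl}=0,\qquad |B_{kl}|\le 2a\,\pi_k\,p_l . \tag{2}
$$

By the first property, logits can be replaced by log-probabilities in any inner product with $B_k$. The second supplies the factor $p_l$.

**Comparison of Ratios.** Suppose a step moves positive probability vectors $p,q$ to $p',q'$. The ratios $\alpha_l=p'_l/p_l$ and $\beta_l=q'_l/q_l$ satisfy

$$
p_l(\alpha_l-\beta_l)=(p'_l-q'_l)-\beta_l(p_l-q_l). \tag{3}
$$

The right side involves only the bounded factor $\beta_l$ and the discrepancies before and after the step. These discrepancies are what the assumptions control.

**Theorem 4.1 (Informal).** *Suppose that near $W^{(0)}$ the row-normalized confusion matrix is entrywise within $\varepsilon$ of the expected softmax outputs, and that the logits of each class have total variance at most $\tilde\varepsilon$. Then, for small $V_{ij}$,*

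$$
G_{ij}=\widehat G(V_{ij})+O\big(K\varepsilon+\tilde\varepsilon+\|V_{ij}\|_F^2\big).
$$

The formal statement is in App. A.1 and its proof is in App. A.2.

### 4.1 Further Theoretical Analysis

**Convergence Analysis.** App. A.3 treats a sequence of normalized mixup steps.

**Theorem 4.2 (Informal).** *If the objective is concave and smooth in $W$, the iterates stay bounded, and the expected step is aligned with the gradient, then the expected suboptimality at step $t$ is $O(1/t)$.*

**Sampling Distribution.** App. A.4 treats the choice of class pairs.

**Theorem 4.3 (Informal).** *Sampling pairs from the softmax of the cumulative gains, at inverse temperature $s$, gives an average gain over $T$ rounds at most $2\log K/(sT)$ below that of any fixed distribution.*

## 5 Conclusion and Discussion

The centroid estimate works because the derivative of the metric ignores a common shift of the logits and weights each logit by its probability. With these two facts, it suffices to compare probabilities at the two ends of a step. The resulting bound separates three errors: the mismatch between the confusion matrix and the softmax outputs, the within-class variance, and the curvature of $\tilde C$.

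## References

- P. Baldi and P. Sadowski. The dropout learning algorithm. *Artificial Intelligence*, 210, 2014.
- Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 55, 1997.
- B. Gao and L. Pavel. On the properties of the softmax function with application in game theory and reinforcement learning. arXiv:1704.00805, 2017.
- M. Jaggi. Convex optimization without projection steps. arXiv:1108.1170, 2011.
- A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71, 2005.
- S. Ramasubramanian, H. Rangwani, S. Takemori, K. Samanta, Y. Umeda, and R. Venkatesh Babu. Selective mixup fine-tuning for optimizing non-decomposable objectives. *ICLR*, 2024. arXiv:2403.18301.
- H. Rangwani. Learning from limited and imperfect data. arXiv:2507.21205, 2025.
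- A. Somasundaram, C. Guille-Escuret, A. Moreno, Z. Liu, and E. Xing. Toward a first-principles update geometry for the language-model head. arXiv:2608.22253, 2026.
- D. Wei, H. Wu, M. Wu, P.-Y. Chen, C. Barrett, and E. Farchi. Convex bounds on the softmax function with applications to robustness verification. arXiv:2303.01713, 2023.
- S. Wright. Coordinate descent algorithms. *Mathematical Programming*, 151, 2015.

# Appendix

## A Formal Statements and Proofs

### A.1 A Formal Statement of Theorem 4.1

We work under the hypotheses of Theorem C.3 of Ramasubramanian et al. (2024).

**Assumption A.1.** There is an open neighborhood $\mathcal N_0$ of $W^{(0)}$ such that, for all $W\in\mathcal N_0$ and all $k,l$:

1. $\big|\mathbb E[\sigma_l(W^\top g(x_k))]-\sigma_l(\tilde C_k(W))\big|\le\varepsilon$.
2. $\sum_m\operatorname{Var}[(W^\top g(x_k))_m]\le\tilde\varepsilon$.
3. $\tilde C$ is twice continuously differentiable, and the Hessian of each entry has Frobenius norm at most $H$.

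**Theorem A.2.** *Let Assumption A.1 hold. Suppose that the segment from $W^{(0)}$ to $W^{(0)}+V$ lies in $\mathcal N_0$ and that $\|V^\top z_k\|_\infty\le 1/3$ for all $k$. Put $\Delta\tilde C=\tilde C(W^{(0)}+V)-\tilde C(W^{(0)})$. Then*

$$
|G(V)-\widehat G(V)|\le 12a\,(K\varepsilon+\tilde\varepsilon)+aH\|V\|_F^2+12a\|\Delta\tilde C\|_F^2 . \tag{4}
$$

*The last term can be omitted if all entries of $\Delta\tilde C$ have absolute value at most $1/3$.*

**Recovering the original statement.** All conditions on $V$, including the last, hold once $\|V\|_F$ is small enough. Eq. (4) implies the bound of the original Theorem C.3,

$$
|G(V)-\widehat G(V)|\le c\,\Big\|\frac{\partial\psi}{\partial C}\Big\|_F(\varepsilon+\tilde\varepsilon)+c'\big(\|V\|_F^2+\|\Delta\tilde C\|_F^2\big),
$$

with $c=12K$ and any positive $c'\ge a\max(H,12)$.

**Uniformity of the constants.** Since $G-\widehat G$ is linear in $V$, a bound of this shape would be trivial if $c'$ or the permitted size of $V$ were chosen in terms of $\varepsilon+\tilde\varepsilon>0$. In Theorem A.2, given $\mathcal N_0$, neither depends on $\varepsilon$ or $\tilde\varepsilon$.

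### A.2 Proof of Theorem A.2

*Proof.* By Taylor's theorem, each entry of $\nabla_V\tilde C(W^{(0)})-\Delta\tilde C$ has absolute value at most $H\|V\|_F^2/2$. Eq. (2) gives $\sum_{k,l}|B_{kl}|\le2a$, so

$$
|G(V)-\widehat G(V)|\le aH\|V\|_F^2+\sum_k|E_k|,\qquad E_k:=B_k\cdot(\Delta\tilde C_k-V^\top z_k). \tag{5}
$$

Fix $k$. Let $p,p'$ be the values of $\sigma(\tilde C_k(W))$ at $W^{(0)}$ and $W^{(0)}+V$. Let $q,q'$ be the corresponding values of $\sigma(W^\top z_k)$. Assumption A.1 and Lemma A.3 below, applied to $Y=W^\top g(x_k)$ at these two weights, give

$$
\|p-q\|_1\le\delta,\qquad\|p'-q'\|_1\le\delta,\qquad\text{where }\delta=K\varepsilon+\tilde\varepsilon .
$$

Suppose first that $r:=\|\Delta\tilde C_k\|_\infty\le1/3$. Moving every logit by at most $1/3$ changes both the numerator and the denominator of the softmax by a factor in $[e^{-1/3},e^{1/3}]$. As $e^{2/3}<2$, the ratios $\alpha_l=p'_l/p_l$ and $\beta_l=q'_l/q_l$ lie in $[1/2,2]$, where the logarithm is $2$-Lipschitz.

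By Eq. (1), the $l$-th entry of $\Delta\tilde C_k-V^\top z_k$ equals $\log\alpha_l-\log\beta_l$ plus a constant independent of $l$. Eqs. (2) and (3) now give

$$
\begin{aligned}
|E_k|&=\Big|\sum_lB_{kl}(\log\alpha_l-\log\beta_l)\Big|
\le4a\pi_k\sum_lp_l|\alpha_l-\beta_l|\\
&\le4a\pi_k\big(\|p'-q'\|_1+2\|p-q\|_1\big)\le12a\pi_k\delta .
\end{aligned}
$$

If instead $r>1/3$, then Eq. (2) directly gives

$$|E_k|\le2a\pi_k(r+1/3)\le12a\pi_kr^2\le12a\pi_k\|\Delta\tilde C\|_F^2 .$$

Substituting into Eq. (5) and using $\sum_k\pi_k=1$ proves both assertions. ∎

**Lemma A.3.** *If a random vector $Y\in\mathbb R^K$ has mean $\mu$ and total variance $v=\mathbb E\|Y-\mu\|_2^2<\infty$, then $\|\mathbb E\sigma(Y)-\sigma(\mu)\|_1\le v$.*

*Proof.* Since $\nabla^2L\preceq I$, we have $L(Y)\le L(\mu)+\sigma(\mu)\cdot(Y-\mu)+\frac12\|Y-\mu\|_2^2$. Hence $\mathbb EL(Y)-L(\mu)\le v/2$. Eq. (1) and $e^x\ge1+x$ then give

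$$
\frac{\mathbb E\sigma_l(Y)}{\sigma_l(\mu)}=\mathbb E\,e^{Y_l-\mu_l-L(Y)+L(\mu)}\ge1-\frac v2 .
$$

Both $\sigma(\mu)$ and $\mathbb E\sigma(Y)$ sum to one. Their $\ell_1$ distance is therefore $2\sum_l\big(\sigma_l(\mu)-\mathbb E\sigma_l(Y)\big)_+\le v$. ∎

### A.3 Convergence Analysis

Here we regard $\psi$ as a function of $W$. The iterates are $W^{(t+1)}=W^{(t)}+\eta_tU_t$, where $U_t$ is a random direction of unit norm. We write $\mathbb E_{t-1}$ for expectation given the earlier steps, and set $m_t=\mathbb E\|\nabla\psi(W^{(t)})\|_F$.

**Assumption A.4.** The function $\psi$ is concave, has a $\gamma$-Lipschitz gradient, and has a maximizer $W^*$. For some $\kappa,R>0$, the iterates satisfy $\|W^{(t)}\|_F\le R$ and

$$\langle\mathbb E_{t-1}U_t,\nabla\psi(W^{(t)})\rangle\ge\kappa\|\nabla\psi(W^{(t)})\|_F .$$

**Theorem A.5.** *Take the learning rate $\eta_t=\kappa m_t/(2\gamma)$ of the original analysis, let Assumption A.4 hold, and put $R_0=\|W^*\|_F+R$. Then for $t>1$,*

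$$\psi(W^*)-\mathbb E\psi(W^{(t)})\le\frac{4\gamma R_0^2}{\kappa^2t}.$$

This implies the original Theorem 4.2, which has $t-1$ in place of $t$.

*Proof.* Write $\phi_t$ for the left side and $M=4\gamma R_0^2/\kappa^2$. Concavity gives $\phi_t\le R_0m_t$. Together with the Lipschitz condition, it also gives

$$\psi(W^{(t+1)})-\psi(W^{(t)})\ge\eta_t\langle\nabla\psi(W^{(t+1)}),U_t\rangle\ge\eta_t\langle\nabla\psi(W^{(t)}),U_t\rangle-\gamma\eta_t^2 .$$

Thus $\phi_{t+1}\le\phi_t-\kappa\eta_tm_t+\gamma\eta_t^2$. The chosen $\eta_t$ minimizes this quadratic, so the bound remains true with $2R_0/(\kappa(t+1))$ in its place. Using $\phi_t\le R_0m_t$ and multiplying by $t(t+1)$, we get

$$t(t+1)\phi_{t+1}\le(t-1)t\,\phi_t+M .$$

This telescopes to $(t-1)t\,\phi_t\le(t-1)M$. ∎

### A.4 Guarantee for the Sampling Distribution

Let $G^{(1)},\dots,G^{(T)}$ be any $K\times K$ gain matrices, with partial sums $S_t=\sum_{\tau\le t}G^{(\tau)}$ and $S_0=0$. For $s>0$, define $\mathcal P^{(t)}=\sigma(sS_t)$. Here $\sigma$ and $L$ act on all $K^2$ entries.

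**Theorem A.6.** *For every distribution $\mathcal P$ on pairs of classes,*

$$\frac1T\sum_{t=1}^T\langle\mathcal P^{(t)},G^{(t)}\rangle+\frac{2\log K}{sT}\ge\frac1T\sum_{t=1}^T\langle\mathcal P,G^{(t)}\rangle .$$

Taking expectations over bounded random gains gives the original Theorem C.7, the formal version of their Theorem 4.3.

*Proof.* Convexity of $L$ gives $s\langle\mathcal P^{(t)},G^{(t)}\rangle\ge L(sS_t)-L(sS_{t-1})$. Sum over $t$, and use $L(0)=2\log K$ and $L(sS_T)\ge s\langle\mathcal P,S_T\rangle$. ∎

## B Comparison with the Original Proof

| Step | Ramasubramanian et al. (2024) | This paper |
|---|---|---|
| Derivative of $\tilde C$ to its increment | Taylor's theorem (Lemma C.4) | The same, in Eq. (5) |
| Samples to centroid | Second-order softmax expansion (Lemma C.5) | $\nabla^2L\preceq I$ and $e^x\ge1+x$ |
| Probabilities to logit increments | Two more second-order softmax expansions and a comparison of Jacobians (Lemma C.6) | The identity (3) |
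| Combining classes | Norm bounds with $K^2\times K$ Jacobians | An average with weights $\pi_k$ |
| Coefficients of $\varepsilon$ and $\tilde\varepsilon$ | $\mathrm{poly}(K)\lVert A\rVert_F$ for both | $12Ka$ and $12a$ |

## C Limitations

Theorem A.2, like the original, concerns a confusion matrix that is smooth in $W$. For an empirical confusion matrix, this means replacing the indicators by a smooth surrogate, and $\varepsilon$ and $H$ then depend on that surrogate. Theorem A.6, again like the original, concerns cumulative gains, whereas the implemented SelMix algorithm samples from the current gain matrix alone.
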